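# SWAP-LEASE: An Optimal Tail and a Stochastic Improvement over Multiserver SRPT, for Regularly Varying Job Sizes under a Density Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the M/G/$n$ queue with regularly varying job sizes, the best asymptotic response time tail is reached by giving large jobs some priority. The policies known to reach it come with no guarantee at finite response times, and one of them loses to multiserver SRPT at the 99th percentile in simulation. We show that such a loss can be avoided.

We assume that job sizes are known and have a density that is locally bounded away from zero above the minimum size and decays at most exponentially. For every $n\ge2$ and every load $\rho<1$, we construct a randomized online policy whose tail probability $\mathbb P[T>t]$ is strictly below that of multiserver SRPT at *every* $t$ above the minimum size. If sizes are also regularly varying with index $\alpha>1$, a single policy does this and attains the optimal asymptotic tail. The policies depend on the arrival rate and the size distribution.

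## 1 Introduction

The standard policy for $n$ servers and known job sizes is SRPT-$n$, which serves the $n$ jobs with the least remaining work. Two recent lines of work improve on it, each for one metric. Grosof and Hurtado-Lange [3] lower its mean response time. Li, Harchol-Balter and Scheller-Wolf [1, 2] lower its asymptotic tail under heavy-tailed sizes to the optimum, by showing "sympathy" to large jobs.

Sympathy takes service away from small jobs, and small jobs determine the ordinary percentiles. In one experiment of [1], the tail-optimal policy SPLIT wins at the 99.9th percentile and loses to SRPT-$n$ at the 99th. That paper also asks whether the mean and the tail can be optimized together.

We study a stronger comparison with SRPT-$n$: can a policy have the optimal tail and also be better at every response time threshold? Under a condition on the job size density, it can.

### 1.1 Definitions of stochastic improvement and tail optimality

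Let $S$ be the job size, $s_0\ge 0$ the left endpoint of its support, and $T^\pi$ the steady-state response time under policy $\pi$. We write $T^{\rm SRPT}$ for SRPT-$n$. Policy $\pi$ *strictly stochastically improves* on SRPT-$n$ if
$$\mathbb P[T^\pi>t]<\mathbb P[T^{\rm SRPT}>t]\qquad\text{for all }t>s_0 .$$
When $S$ has a density, both sides equal one for $t\le s_0$.

For regularly varying $S$, put $v:=\min\{1,n(1-\rho)\}$. The *tail constant* of $\pi$ is
$$\limsup_{t\to\infty}\frac{\mathbb P[T^\pi>t]}{\mathbb P[S>vt]} .$$
It is at least one for every policy. If $v=1$, this is because $T\ge S$. If $v<1$, it follows from the single-server bound [7, Appendix A] applied to one server of speed $n$, as in [1, Section 3.2]. We call $\pi$ *strongly tail optimal* if its tail constant is one. Its tail is then asymptotically no larger than those of the policies in [1, 2].

### 1.2 Brief summary of results

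Table 1 lists the guarantees for $n\ge2$. A dash means that we know of no such guarantee.

| Policy | Optimal tail (regularly varying sizes) | Mean below SRPT-$n$ | Below SRPT-$n$ at every $t>s_0$ |
|---|---|---|---|
| SEK-SMOD [3] | – | yes | – |
| SPLIT [1] | $\rho<\frac{n-1}{n}$ | – | no, in simulation |
| DynaSPLIT [2] | $\rho\ge\frac{n-1}{n}$ | – | – |
| **SWAP-LEASE** | all $\rho<1$ | yes | yes |

*Table 1. The last row assumes regular variation and the density condition, Assumption 1.*

### 1.3 Intuition behind our approach

Suppose SRPT-$n$ is finishing $n$ jobs while one more job waits. We let the waiting job, the *receiver*, borrow $\varepsilon$ units of service from a finishing job, the *donor*. Usually the donor then completes on a server that would have been idle. The donor is $\varepsilon$ late and the receiver is $\varepsilon$ early. This move is due to [3].

The move helps at some thresholds and hurts at others. Our first idea is to make the two effects cancel *in distribution*. We randomize the decision to swap so that the donor's old response time has almost the same law as the receiver's new one. There is also a third effect: the receiver frees its server early, which helps a later arrival. This gain occurs at every threshold and outweighs the error in the cancellation. The resulting policy is SWAP.

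Our second idea is to spend this gain on the tail. A job that finds itself alone receives a *lease* on one server, for a time that grows slowly with its size. Leases give huge jobs the optimal service rate $v$. We turn them on rarely enough that they cost less than has been gained, at every threshold.

### 1.4 Contributions

Let $n\ge 2$ and $\rho<1$, with known sizes whose density satisfies Assumption 1.

- SWAP strictly stochastically improves on SRPT-$n$ (Theorem 1). This covers both light and heavy tails, including the M/M/$n$ queue. To our knowledge, it is the first stochastic improvement on SRPT-$n$.
- If sizes are also regularly varying with index $\alpha>1$, SWAP-LEASE strictly stochastically improves on SRPT-$n$ and is strongly tail optimal (Theorem 3). This is our main result.
- Under the same conditions, the optimal tail is compatible with a mean strictly below that of SRPT-$n$ (Corollary 1).

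## 2 Prior Work

### 2.1 Scheduling to optimize mean response time

SRPT minimizes the mean on one server [9]. When that mean is finite, no policy can strictly stochastically improve on it, so our results have no single-server analogue.

With several servers, SRPT-$n$ is mean-optimal in heavy traffic under a condition on the size distribution [4]. SEK-SMOD [3] has a smaller mean at every load and is the closest precedent for SWAP. From it we take the deviation in states with $n+1$ jobs, the simulated SRPT-$n$ system, and the comparison of an order-$\varepsilon$ gain with an order-$\varepsilon^2$ loss. The theorem of [3] needs no density, but it concerns only the mean.

### 2.2 Stochastic improvement

The Fair Sojourn Protocol [10] improves on single-server processor sharing by consulting a simulation of it. Nudge [5] uses local swaps to improve stochastically on FCFS in the light-tailed M/G/1; see also [6]. These policies move their baselines toward serving short jobs first, which SRPT-$n$ already does.

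### 2.3 Scheduling to optimize tail latency

SRPT has the optimal single-server tail under regular variation [7, 11], but SRPT-$n$ does not [1]. SPLIT [1] and DynaSPLIT [2] achieve $\mathbb P[T>t]\sim\mathbb P[S>vt]$ at low and high load, respectively. Light tails are treated in [7, 8].

Our tail analysis uses the division into small, large and extra-large jobs from [1]. Letting sympathy grow with job size is an idea of [2]. Our small-job bound adapts the relevant-work argument of [4, 13] and the truncation estimate of [11, 12].

## 3 Problem Setting and Notation

### 3.1 Problem setting

**System model.** There are $n\ge2$ unit-speed servers. Arrivals are Poisson with rate $\lambda$. Sizes are i.i.d. with distribution function $F$ and tail $\bar F$, and $\rho:=\lambda\mathbf E[S]/n<1$. Sizes are known on arrival, and "size" means original size unless we say "remaining".

A job uses at most one server at a time and can be preempted and resumed anywhere at no cost. Policies are online, may randomize, and may depend on $\lambda$ and $F$. All of ours are *work conserving*: with $N$ jobs present, they serve $\min\{N,n\}$.

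**Assumption 1.** $S$ has a density $f$ that is bounded away from zero on each compact subset of $(s_0,\infty)$. For some $\mu>0$, we have $f(t)\ge e^{-\mu t}$ for all large $t$.

Pareto, Lomax, lognormal, gamma and exponential distributions all qualify. Assumption 1 is in force throughout.

**Heavy tails.** In Sections 5 and 6 we also assume regular variation with index $\alpha>1$. That is, $\bar F(kt)/\bar F(t)\to k^{-\alpha}$ for every $k>0$.

### 3.2 Preliminaries

**The tail of SRPT-$n$.** We use the following result.

**Fact 1** ([1, Appendices A and B]). Let $S$ be regularly varying with index $\alpha>1$. Let $q$ be the steady-state probability that SRPT-$n$ holds fewer than $n$ jobs. Then $0<q<v$, and for every $c>q$,
$$\mathbb P[T^{\rm SRPT}>x/c\mid S=x]\to1\qquad\text{as }x\to\infty .$$
Moreover, $\mathbb P[T^{\rm SRPT}>t]=O(\bar F(t))$ and $\liminf_{t\to\infty}\mathbb P[T^{\rm SRPT}>t]/\bar F(vt)\ge(v/q)^\alpha>1$.

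We also use that two jobs never change order under SRPT-$n$. Whenever the one with more remaining work is served, so is the other.

**A bound for all work-conserving policies.** For $K>0$, the *inflated size* of a job is $S$ if $S\le K$, and $nS$ otherwise. Let $\rho_K$ be the load computed with inflated sizes, so that $\rho_K\downarrow\rho$ as $K\to\infty$. The *inflated work* $L$ of a class of jobs is its remaining work, with jobs of size above $K$ weighted by $n$.

**Lemma 1.** Suppose that at each time $u$ of an interval, at least $\min\{N(u),k(u)\}$ of the $N(u)$ present jobs of a class are served, where $k(u)\in\{n-1,n\}$. Let $Z$ be the workload of one server of speed $k(u)$, fed by the inflated sizes of the class. If $L\le Z+nK$ initially, then this holds throughout the interval. The class is empty whenever $Z$ has been zero for the preceding $nK$ time units of the interval.

*Proof.* If $L>nK$, then $L$ falls at rate at least $k(u)$. Indeed, either $k(u)$ jobs are served, or fewer than $n$ are present and all are served. In the second case one of them has size above $K$, and it alone gives rate $n$.

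The processes $L$ and $Z$ have the same jumps, and $Z$ falls at rate at most $k(u)$. So $L-Z$ is continuous and cannot increase while above $nK$. Finally, while $Z=0$ nothing arrives, and the at most $nK$ units of remaining work drain at rate at least one. ∎

Suppose $\rho_K<1$ and the speed is $n$. Let $\Theta_K(w)$ be the time until $Z$, started at $w$, has been zero for $nK$ consecutive time units. The mean time to reach zero is $w/(n(1-\rho_K))$, and a geometric number of busy periods follows. Hence
$$\mathbf E[\Theta_K(w)]\le C_K(1+w).\tag{1}$$

**Cycles.** Fix $K_0$ with $\rho_{K_0}<1$, and apply Lemma 1 to all jobs with $k\equiv n$. A *cycle* ends when $Z$ has been zero for $nK_0$ consecutive time units. The next arrival starts a new cycle.

Cycles are i.i.d., observable online, and independent of the policy. Every work-conserving system is empty when a cycle ends. The number $N_c$ of jobs in a cycle has finite mean. Our policies start afresh in each cycle, so
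$$\mathbb P[T^\pi>t]=\frac{\mathbf E[\#\{\text{jobs in a cycle with }T^\pi>t\}]}{\mathbf E[N_c]} .\tag{2}$$
In particular, choosing between two policies by an independent coin in each cycle averages their tails.

Equivalently, $\mathbb P$ describes a tagged job arriving at time $0$ in steady state. The other arrivals then form a Poisson process independent of its size.

## 4 SWAP

SWAP simulates SRPT-$n$ on the actual arrivals. We call this simulation the *shadow*. SWAP initiates at most one swap per cycle.

### 4.1 Policy definition

Put $\gamma:=\lambda+\mu$ and $\beta:=(\gamma+1)(s_0+1)$. Since $F$ is continuous and $F(s_0)=0$, we can fix $\eta\in(0,1/5]$ with
$$\lambda F(s_0+5\eta)\,e^{\beta}\le1.\tag{3}$$
Let $z:=s_0+4\eta$. The parameters $b\ge z+1$ and $\varepsilon\in(0,\eta/4]$ are chosen in Section 4.2.

**Eligible cycles.** Let $J_1,\dots,J_{n+1}$ be the first $n+1$ jobs of a cycle, if it has that many, with arrival times $a_i$ and sizes $S_i$. Set $\tau:=a_2+S_2-\varepsilon$ and
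$$U:=S_1,\qquad \xi:=S_{n+1},\qquad A:=\tau-a_{n+1},$$
$$B_i:=\tau-a_i\ \ (2\le i\le n),\qquad r_i:=a_i+S_i-\tau\ \ (1\le i\le n).$$
Thus $r_2=\varepsilon$. The cycle is *eligible* if no further job arrives by time $\tau$ and
$$\begin{gathered}z\le U\le b,\qquad z<\xi<z+\eta,\qquad 0<A<\eta,\\ s_0+2\eta<B_n<\dots<B_2<s_0+3\eta,\qquad \varepsilon<r_i<2\varepsilon\ \ (i\ne2).\end{gathered}\tag{4}$$

In an eligible cycle, the shadow has served $J_1,\dots,J_n$ without interruption up to $\tau$, and their remaining sizes are then $r_1,\dots,r_n$. Job $J_{n+1}$ has waited for time $A$, since $\xi>A+2\varepsilon$. The *donor* is $J_1$ and the *receiver* is $J_{n+1}$.

**The target law.** We define a law $\mathbb Q$ for the variables in (4) and the arrivals after $\tau$. The variables $\xi$, $A$, $r_i$ and the vector $(B_i)$ are independent and uniform on their ranges. Later arrivals form an independent Poisson process with the usual sizes.

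Let $\tau+R$ be the receiver's completion time in the shadow. It is determined by $\xi$, the $r_i$ and the later arrivals, so $R$ involves neither $U$ nor $A$. Define
$$G:=\{\text{no arrival in }(\tau,\tau+3\varepsilon]\},\qquad Y:=A+R-\varepsilon .$$
On $G$, the shadow starts the receiver at $\tau+\varepsilon$, so $Y\ge z$. Let $Y'$ equal $Y$ on $G\cap\{Y\le b\}$, and let it be an independent uniform variable on $(z,z+1)$ otherwise.

To complete $\mathbb Q$, let $U$ be **independent of everything else, with the law of $Y'$**. Since $A$ is uniform and independent of $(R,G)$, this law has a density on $[z,b]$ bounded by $1/\eta+1$.

**Realizing the target law.** The $2n+1$ variables in (4) are an invertible affine function of the first $n$ interarrival times and the $n+1$ sizes. Throughout region (4), these interarrival times are positive and the sizes lie in a compact subset of $(s_0,\infty)$. Eligible cycles therefore have a sub-probability density $p$ on this region that is proportional to
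$$e^{-\lambda(\tau-a_1)}\prod_{i=1}^{n+1} f(S_i),$$
which is bounded away from zero.

Under $\mathbb Q$, the same variables have a bounded density $p_{\mathbb Q}$. Fix $\kappa>0$ with $\kappa p_{\mathbb Q}\le p$.

**Definition 1 (SWAP).** Follow SRPT-$n$, except that at time $\tau$ of an eligible cycle, *swap* with probability $\kappa p_{\mathbb Q}/p$. After deciding to swap, proceed as follows for the rest of the cycle.

1. Until time $\tau+\varepsilon$ or the next arrival, whichever comes first, serve the receiver in place of the donor.
2. Afterwards, serve every unfinished job that the shadow is serving, with one exception. If the donor is unfinished but has left the shadow, and the shadow is serving the receiver and has no idle server, then the donor takes the receiver's place.
3. Give any remaining servers to the other unfinished jobs, the donor first and the rest in arrival order.

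A cycle contains a swap with probability $\kappa$. Conditional on a swap, its law is $\mathbb Q$.

### 4.2 Main theorem and its proof

Write $\Delta(t):=\mathbb P[T^{\rm SRPT}>t]-\mathbb P[T^{\rm SWAP}>t]$.

**Theorem 1.** Let $n\ge2$ and $\rho<1$, and let Assumption 1 hold. For suitable $b$ and $\varepsilon$, the function $\Delta$ is bounded below by a positive constant on each compact subset of $(s_0,\infty)$. In particular, SWAP strictly stochastically improves on SRPT-$n$.

Say that a job *gains at $t$* if $T^{\rm SWAP}\le t<T^{\rm SRPT}$, and *loses at $t$* if $T^{\rm SRPT}\le t<T^{\rm SWAP}$. For the rest of Section 4 we condition on a swap and shift time so that $\tau=0$. We need three lemmas, proved in Sections 4.3 and 4.4.

**Lemma 2.**

(a) Every job other than the donor always has remaining size at most its remaining size in the shadow. The donor's exceeds its shadow value by at most $\varepsilon$.

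(b) On $G$, the donor has $T^{\rm SRPT}=U$ and $T^{\rm SWAP}=U+\varepsilon$. The receiver has $T^{\rm SRPT}=Y+\varepsilon$ and $T^{\rm SWAP}\le Y$.

(c) Under SWAP, the donor completes by time $R$. If at most one job arrives in $(0,4\varepsilon]$, it completes by time $4\varepsilon$.

**Lemma 3.** For all $u\ge0$, we have $\mathbb Q[R>u]\le e^{2\beta-\gamma u}$. Moreover, with $C_b$ independent of $\varepsilon$ and $t$,
$$\mathbb Q[\text{donor loses at }t]-\mathbb Q[\text{receiver gains at }t]\le \varepsilon\, e^{2\beta-\gamma(b-1)}\mathbf 1\{z\le t\le z+2\}+C_b\,\varepsilon^2e^{-\gamma t}\mathbf 1\{t\ge z\}.$$

**Lemma 4.** There is a positive function $g$ on $(s_0,\infty)$, independent of $b$ and $\varepsilon$, such that
$$\mathbb Q[\text{some job of the cycle arriving after time }0\text{ gains at }t]\ge\varepsilon g(t).$$
It is bounded away from zero on compact sets, and $\inf_{t\ge z}e^{\gamma t}g(t)>0$.

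*Proof of Theorem 1.* First choose $b$ with $e^{2\beta-\gamma(b-1)}\le\frac14\inf_{[z,z+2]}g$. Then choose $\varepsilon$ with $C_b\varepsilon e^{-\gamma t}\le g(t)/4$ for all $t\ge z$.

By Lemma 2(a), only the donor can lose. By Lemmas 3 and 4, the expected number of gains minus losses at $t$ is at least $\varepsilon g(t)/2$ under $\mathbb Q$. Cycles without a swap contribute nothing. By (2),
$$\Delta(t)\ge\frac{\kappa\,\varepsilon\, g(t)}{2\,\mathbf E[N_c]}\qquad\text{for all }t>s_0.\qquad∎$$

### 4.3 Proof of the bound on losses

*Proof of Lemma 2.* (a) Let $d\le\varepsilon$ be the duration of step 1. Jobs other than the donor and receiver are served whenever the shadow serves them, until they finish. The same holds for the donor after time $d$, so it is at most $d$ behind.

The receiver is $d$ ahead at time $d$. It gives up service only to the donor, and only after the donor has left the shadow. At that point the donor needs at most $d$, so the receiver never falls behind.

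(b) On $G$ we have $d=\varepsilon$. Job $J_2$ leaves the shadow at time $\varepsilon$, and the donor leaves it at time $r_1\in(\varepsilon,2\varepsilon)$. The shadow then has an idle server until time $3\varepsilon$. So the donor finishes at $r_1+\varepsilon$ without displacing the receiver. The receiver keeps its lead of $\varepsilon$ and finishes by time $R-\varepsilon$.

(c) In the shadow, the receiver ranks behind the donor. So it has received less than $2\varepsilon$ of service there when the donor leaves, and more than $\varepsilon$ remains. From then on, SWAP serves the unfinished donor whenever the shadow serves the receiver. Hence the donor finishes by time $R$.

Now suppose at most one job arrives in $(0,4\varepsilon]$. In the shadow, only this newcomer can rank ahead of $J_2$. Since $n\ge2$, job $J_2$ finishes at time $\varepsilon$. After that, each remaining $J_i$ with $i\le n$ has at most $n-1$ jobs ahead of it, so it finishes by $3\varepsilon$. During $[3\varepsilon,4\varepsilon]$ the shadow holds at most two jobs and serves the receiver. The donor therefore finishes under SWAP by $4\varepsilon$. ∎

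*Proof of Lemma 3.* Let $z':=s_0+5\eta\le s_0+1$, and let $N'(u)$ count arrivals in $(0,u]$ of size at most $z'$. Only these jobs and $J_1,\dots,J_n$ can rank ahead of the receiver in the shadow. So $R>u$ implies
$$n(u-z')\le 2n\varepsilon+z'N'(u),$$
and hence $N'(u)\ge u/(s_0+1)-2$. Therefore
$$\mathbf 1\{R>u\}\le\exp\big(\beta N'(u)+2\beta-(\gamma+1)u\big).\tag{5}$$
By (3), $\mathbf E[e^{\beta N'(u)}]\le e^u$. This proves the first claim.

Let $N_0$ count all arrivals in $(0,4\varepsilon]$. Then $\mathbf E[e^{\beta N_0};N_0\ge2]=O(\varepsilon^2)$. Bound $N'(u)$ by $N_0$ plus its increment after time $4\varepsilon$, which is independent of $N_0$. Then (5) gives
$$\mathbb Q[R>u,\ N_0\ge2]\le C\varepsilon^2e^{-\gamma u},\tag{6}$$
with $C$ independent of $\varepsilon$ and $u$.

The donor has $T^{\rm SRPT}\ge U\ge z$, and its age at time $0$ is below $U$. Apply Lemma 2 on the events $G$, $G^c\cap\{N_0\le1\}$ and $\{N_0\ge2\}$. Since $U$ is independent of $G$,
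$$\begin{aligned}\mathbb Q[\text{donor loses at }t]\le{}&\mathbb Q[U\le t<U+\varepsilon]+\mathbb Q[G^c]\,\mathbb Q[U\le t<U+4\varepsilon]\\&+\mathbf 1\{t\ge z\}\,\mathbb Q[R>t-b,\ N_0\ge2].\end{aligned}$$
The second term is at most $12\lambda\varepsilon^2(1/\eta+1)$ and vanishes outside $[z,b+1]$. The third is bounded by (6). Both are at most a $b$-dependent multiple of $\varepsilon^2e^{-\gamma t}\mathbf 1\{t\ge z\}$.

For the first term we use that $U$ has the law of $Y'$:
$$\mathbb Q[U\le t<U+\varepsilon]\le\mathbb Q[G,\ Y\le t<Y+\varepsilon]+\big(3\lambda\varepsilon+\mathbb Q[R>b-1]\big)\,\varepsilon\,\mathbf 1\{z\le t\le z+2\}.$$
By Lemma 2(b), the first probability on the right is at most $\mathbb Q[\text{receiver gains at }t]$. Bounding $\mathbb Q[R>b-1]$ by the first claim and collecting terms completes the proof. ∎

### 4.4 Proof of the bound on gains

*Proof of Lemma 4.* Fix $t>s_0$, and put $\varphi:=\min\{\eta,(t-s_0)/4\}$ and $c_0:=\varepsilon+\xi$. Consider the event that exactly $n$ jobs arrive in $(0,c_0+t]$, as follows.

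- Each of the first $n-1$ arrives in $(c_0-s_0-2\eta,\ c_0-s_0-\eta)$, and its arrival time plus its size lies in $(c_0,c_0+\varphi)$.
- The last arrives at time $c_0-w$ with $0<w<\varphi$, and its size $y$ satisfies $t-w<y\le t-(w-\varepsilon)^+$.

All of these arrive after time $2\eta$, so $G$ holds. The first $n-1$ run alongside the receiver. When the last arrives, the $n$ jobs in the shadow have remaining sizes below $2\varphi$, while $y>t-\varphi\ge3\varphi$. It therefore waits in the shadow until the receiver finishes at $c_0$. Its response time there is $w+y>t$.

Under SWAP, the receiver finishes at $c_0-\varepsilon$, and step 3 makes its server available to the last job. That job has response time $(w-\varepsilon)^++y\le t$, so it gains at $t$. It belongs to the same cycle, because the shadow has not emptied before it arrives.

Let $f_*$ be the infimum of $f$ on $[s_0+\eta,s_0+3\eta]$, and $f_t$ its infimum on $[t-\varphi,t]$. Since $c_0\le s_0+2$, the event has probability at least
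$$e^{-\lambda(s_0+2+t)}\,\frac{(\lambda\eta\varphi f_*)^{n-1}}{(n-1)!}\;\lambda f_t\int_0^\varphi\min\{w,\varepsilon\}\,dw .$$
The integral is at least $\varepsilon\varphi^2/2$, because $\min\{w,\varepsilon\}\ge w\varepsilon$. So we may take $g(t)$ to be a constant multiple of $\varphi^{n+1}f_te^{-\lambda t}$. Assumption 1 and $\gamma=\lambda+\mu$ give the stated properties. ∎

## 5 LEASE($M$): tail optimal under all loads

From now on, $S$ is also regularly varying with index $\alpha>1$, and SWAP has the parameters chosen in Theorem 1.

### 5.1 Policy definition

Let $X^*$ be the largest size in the tagged job's cycle, and put $\omega(x):=\mathbb P[X^*\ge x]$. Neither depends on the policy. We have $\omega(x)\ge\bar F(x)$ and $\omega(x)\to0$.

**Lease length.** Let $h(x):=1+\log(1/\omega(x))$. This function is nondecreasing, tends to infinity, and is $O(\log x)$. Since $\mathbb P[\omega(X^*)<a]\le a$ for every $a>0$,
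$$\mathbb P[h(X^*)>u]\le e^{1-u}.\tag{7}$$

**Protection level.** For $k\ge1$, let $m_k>0$ be the infimum of $\Delta$ on $[s_0+\frac1{k+1},s_0+1]$. Choose $0=x_0<x_1<\cdots$ tending to infinity with $\omega(x_k)\le m_k^2$ for $k\ge1$. Set $\sigma(x):=s_0+\frac1{k+1}$ on $[x_k,x_{k+1})$, for $k\ge0$. Thus $\sigma(x)$ decreases to $s_0$.

If $s_0+\frac1{k+1}<t\le s_0+\frac1k$, then $\sigma(X^*)<t$ forces $X^*\ge x_k$. Hence
$$\mathbb P[\sigma(X^*)<t]\le\Delta(t)^2\qquad\text{for }s_0<t\le s_0+1.\tag{8}$$

**Definition 2 (LEASE($M$)).** In each cycle, run SWAP until the first arrival of size at least $M$. Call this moment the *switch*. Keep simulating SWAP afterwards, and act as follows until the cycle ends.

Whenever exactly one job is present and no lease is running, that job receives a *lease*. If its size is $x$, the lease lasts for time $h(x)$ or until the job completes. Let $X$ be the largest size seen so far in the cycle. Serve the first $n$ unfinished jobs in this order:

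1. *protected* jobs, meaning jobs of size at most $\sigma(X)$ that the simulated SWAP is serving;
2. the lease holder;
3. all other jobs, in increasing order of size.

At most $n$ jobs are protected at any time, so they are all served.

### 5.2 Main theorem and its proof

Write $T^M$ for the response time under LEASE($M$).

**Theorem 2.** Let $n\ge2$ and $\rho<1$. Let $S$ satisfy Assumption 1 and be regularly varying with index $\alpha>1$.

(a) For all $M\ge0$ and all $t$,
$$\mathbb P[T^M>t]\le\mathbb P[T^{\rm SWAP}>t]+\min\{\omega(M),\ \mathbb P[\sigma(X^*)<t]\}.$$

(b) As $t\to\infty$, $\ \sup_M\mathbb P[T^M>t]\le\mathbb P[T^{\rm SRPT}>t]+o(\bar F(t))$.

(c) For each fixed $M$, $\ \limsup_{t\to\infty}\mathbb P[T^M>t]/\bar F(vt)\le1$.

Let the tagged job arrive at time $0$. Let $\theta$ be the switch time of its cycle, with $\theta=\infty$ if there is no switch. We use two bounds, proved in Sections 5.3 and 5.4. Their uniformity in $M$ is what Section 6 requires.

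**Lemma 5 (small jobs).** There is a constant $C$ such that $\sup_M\mathbb P[T^M>t,\ S\le t/C]=o(\bar F(t))$.

**Lemma 6 (large jobs).** For $0<c<v$, we have $\sup_M\mathbb P[T^M>x/c,\ \theta\le0\mid S=x]\to0$ as $x\to\infty$.

*Proof of Theorem 2.* (a) Suppose $T^{\rm SWAP}\le t<T^M$. Then the cycle has a switch, so $X^*\ge M$. Also $S\le t$. If $\sigma(X^*)\ge t$, the job would be served whenever SWAP serves it, which would give $T^M\le t$. So $\sigma(X^*)<t$ as well.

(b) Fix $c\in(q,v)$. We show that the event $\{T^{\rm SRPT}\le t<T^M\}$ has probability $o(\bar F(t))$, uniformly in $M$.

*Case 1: $S\le t/C$.* Apply Lemma 5.

*Case 2: $t/C<S\le ct$.* There are three possibilities.

- If $\theta\le0$, use $t\ge S/c$ and Lemma 6. The probability is $o(1)\bar F(t/C)=o(\bar F(t))$.
- If $0<\theta\le t$, then $S<M$, so another job larger than $t/C$ arrives in $(0,t]$. The probability is at most $\lambda t\bar F(t/C)^2=o(\bar F(t))$.
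- If $\theta>t$, then $T^{\rm SRPT}\le t<T^{\rm SWAP}$, so the job is a donor. Donors have size at most $b$, so this is impossible for $t>Cb$.

*Case 3: $S>ct$.* Here $T^{\rm SRPT}<S/c$. By Fact 1, the probability is $o(1)\bar F(ct)=o(\bar F(t))$.

(c) Fix $c\in(0,v)$. For $t>CM$, every job of size above $t/C$ has $\theta\le0$. Lemmas 5 and 6 then give $\mathbb P[T^M>t]\le\bar F(ct)+o(\bar F(t))$. The limit superior is thus at most $(v/c)^\alpha$. Let $c\uparrow v$. ∎

### 5.3 Proof of the bound for small jobs

*Proof of Lemma 5.* Put $y:=t/C$, with $C$ chosen below, and take $t$ so large that $y\ge\max\{n,s_0+1\}$. Call a job *small* if its size is at most $y$, and assume the tagged job is small. Let $I[u,w]$ and $I(u,w]$ be the total size of small jobs arriving in the indicated interval. Fix $r\in(n\rho,n)$.

**Step 1: the input is regular.** Take $p\in(1,\alpha)$, and put $\nu:=(p-1)/4$ and $\psi:=\nu(\log y)/y$. Using $e^x-1\le xe^x$,
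$$\frac\lambda\psi\,\mathbf E[e^{\psi S}-1;\,S\le y]\le\lambda e^{\psi\sqrt y}\,\mathbf E[S]+\lambda y^{\nu-(p-1)/2}\,\mathbf E[S^p]\longrightarrow n\rho .$$
For large $y$, the left side is below $r$. Leave out the tagged job for the moment. The exponential supermartingale inequality gives, for each fixed $w$ and $k$,
$$\mathbb P\Big[\sup_{u\le w}\big(I[u,w]-r(w-u)\big)>ky\Big]\le y^{-\nu k}.$$

Fix $k$ with $\nu k>\alpha+2$, and take a union bound over integers $w\in[0,t+1]$. Rounding $w$ up and restoring the tagged job cost at most $2y$. So, outside an event of probability $o(\bar F(t))$,
$$I[u,w]\le r(w-u)+(k+2)y\qquad\text{for all }w\in[0,t]\text{ and }u\le w .$$

Let $Z_y(a):=\sup_{u\le a}\big(I[u,a]-n(a-u)\big)$. This is the workload of a speed-$n$ server fed by the small jobs. Since $r<n$, the last display implies
$$Z_y(a)+I(a,a+t/2]\le rt/2+(k+2)y\qquad\text{for }0\le a\le t/2.\tag{9}$$
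Choose $C$ so large that
$$(n-r)\,t/2>(3n+k+4)\,y.\tag{10}$$
We assume (9) from now on. By (7), we may also assume $h(X^*)\le y$. Neither condition involves $M$.

**Step 2: SRPT-$n$ and SWAP finish the job by time $t/2$.** Under SRPT-$n$, call a job *relevant* if its remaining size is at most $y$. Let $W_y$ be the remaining work of the relevant jobs.

While at least $n$ jobs are relevant, $W_y$ falls at rate $n$ and rises only through small arrivals. Such a period starts with $W_y\le ny$, and the same bound holds outside such periods. Hence, at all times,
$$W_y\le Z_y+ny.\tag{11}$$

The jobs that rank ahead of the tagged job are either relevant at time $0$ or small later arrivals. So $T^{\rm SRPT}>t/2$ would imply $n(t/2-y)\le W_y(0)+I(0,t/2]$. This contradicts (9)–(11).

By Lemma 2(a), it follows that $T^{\rm SWAP}\le t/2$ unless the tagged job is a donor. By Lemmas 2(c) and 3, the probability of being a donor with $T^{\rm SWAP}>t/2$ is at most $\mathbb Q[R>t/2-b]=O(e^{-\gamma t/2})$. We may therefore assume $T^{\rm SWAP}\le t/2$.

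**Step 3: LEASE($M$) finishes the job by time $t$.** Suppose that $T^M>t$. Then $\theta\le t/2$, because the policy agrees with SWAP until $\theta$. Put $a:=\max\{0,\theta\}$, and let $V$ be the remaining work of small jobs under LEASE($M$).

Let $u$ be the supremum of the times in $[\theta,a]$ at which fewer than $n$ small jobs are present, with $u=\theta$ if there are none. Then
$$V(u)\le Z_y(u)+(n+1)y .$$
If $u=\theta$, this follows from Lemma 2(a) and (11). Otherwise at most $n$ small jobs are present at time $u$.

During $(u,a)$, at least $n\ge2$ small jobs are present, so no lease starts. At most one lease overlaps this interval, and it lasts at most $h(X^*)\le y$. Protected jobs are small. Thus all $n$ servers work on small jobs, except for at most one server during that lease. This gives
$$V(a)\le V(u)+I(u,a]-n(a-u)+y\le Z_y(a)+(n+2)y.\tag{12}$$

The tagged job is present throughout $[a,a+t/2]$ and is served for time at most $y$. No other job can start a lease in this interval, so other jobs hold leases for time at most $y$. At all other times, all $n$ servers work on small jobs. By (9) and (12),
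$$n(t/2-2y)\le V(a)+I(a,a+t/2]\le rt/2+(n+k+4)y .$$
This contradicts (10). ∎

### 5.4 Proof of the bound for large jobs

*Proof of Lemma 6.* Choose $K$ with $v_K:=\min\{1,n(1-\rho_K)\}>c$, and $\zeta>0$ with $(1+2\zeta)/v_K<1/c$. Put
$$h:=h(x),\qquad H:=h/v_K,\qquad m:=\lceil(1+\zeta)x/h\rceil .$$
We show that the tagged job gets a new lease at least about once every $H$ time units, and that $m$ leases suffice.

**Step 1: the tagged job is the largest.** The largest earlier size in its cycle is finite, and its law depends on neither $x$ nor $M$. Also $x\bar F(x)\to0$. So with probability tending to one, no other job of size at least $x$ arrives earlier in the cycle or in $(0,x/c]$.

Work on this event, and suppose that $\theta\le0$, $T^M>x/c$ and $x>s_0+1$. During $[0,x/c]$, the tagged job then has the lowest priority except in its own leases. Lemma 1 applies to the class of all other jobs, with $k(u)=n-1$ during those leases and $k(u)=n$ otherwise.

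**Step 2: leases recur.** Let $\tau_1<\tau_2<\cdots$ be the starting times of the tagged job's leases, with $\tau_i=\infty$ if there is no $i$th lease.

Let $E_0:=\Theta_{K_0}(Z(0-))$, computed from the workload $Z$ that defines cycles, with the tagged job left out. It is finite, and its law depends on neither $x$ nor $M$. By Lemma 1, if $E_0<x/c$ then $\tau_1\le E_0$.

For $\tau_i<\infty$, start a workload $Z_i$ at zero at time $\tau_i$, and measure its time from there. Feed it the $K$-inflated sizes of later arrivals. Give it speed $n-1$ for time $h$ and speed $n$ afterwards. Let $E_i$ be the additional time after $H$ until $Z_i$ has spent $nK$ further consecutive time units at zero. Set $E_i:=0$ if $\tau_i=\infty$. We claim that
$$\tau_i+H+E_i<x/c\quad\Longrightarrow\quad\tau_{i+1}\le\tau_i+H+E_i.\tag{13}$$
If no new lease has started earlier, Lemma 1 shows that the tagged job is alone at time $\tau_i+H+E_i$. Its $i$th lease has expired, since $H\ge h$. So a new lease starts, which proves (13).

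Next we bound $E_i$. For $0\le u\le H$ we have $(h-u)^+\le v_K(H-u)$. The capacity of $Z_i$ over $[u,H]$ is therefore
$$n(H-u)-(h-u)^+\ge n\rho_K(H-u).$$
Writing $\hat I(u)$ for its cumulative input, we get
$$Z_i(H)\le2\sup_{u\le H}\big|\hat I(u)-n\rho_Ku\big| .$$

Since $\tau_i$ is a stopping time, $\hat I$ is compound Poisson with mean rate $n\rho_K$. By the strong law, the right side divided by $H$ tends to zero. It also tends to zero in mean, because it is bounded by the uniformly integrable family $2(\hat I(H)/H+n)$. By (1), $\mathbf E[E_i]=o(h)$, uniformly in $i\ge1$ and $M$.

Since $h=o(x)$, we have $\mathbf E[\sum_{i=1}^mE_i]=o(x)$, and $mH\le(1+2\zeta)x/v_K$ for large $x$. By Markov's inequality, with probability tending to one,
$$E_0+mH+\sum_{i=1}^mE_i<x/c .$$
In that case, induction on (13) gives $\tau_{m+1}<x/c$. So the tagged job has held $m$ full leases by time $x/c$.

**Step 3: these leases suffice.** During its lease, the tagged job is served unless protected jobs occupy every server. Those jobs arrived after time $0$, since the tagged job was alone at $\tau_1$. Their sizes are at most $\sigma(x)$.

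Let $P$ be the total size of arrivals in $(0,x/c]$ with size at most $\sigma(x)$. Since $\sigma(x)\downarrow s_0$,
$$\mathbf E[P]=\lambda(x/c)\,\mathbf E[S;\,S\le\sigma(x)]=o(x).$$
So $P\le\zeta x$ with probability tending to one. The tagged job has then received at least $mh-P\ge x$ units of service by time $x/c$, which contradicts $T^M>x/c$. Every discarded event has probability tending to zero uniformly in $M$. ∎

## 6 SWAP-LEASE

**Definition 3 (SWAP-LEASE).** At the start of each cycle, independently choose LEASE($0$) with probability $\delta$ and LEASE($M$) with probability $1-\delta$. Use the chosen policy for that cycle.

**Theorem 3.** Let $n\ge2$ and $\rho<1$. Let $S$ satisfy Assumption 1 and be regularly varying with index $\alpha>1$. There are $\delta$ and $M$ for which the response time $T$ of SWAP-LEASE satisfies both
$$\mathbb P[T>t]<\mathbb P[T^{\rm SRPT}>t]\qquad\text{for every }t>s_0$$
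and
$$\limsup_{t\to\infty}\frac{\mathbb P[T>t]}{\mathbb P[S>\min\{1,n(1-\rho)\}\,t]}\le1 .$$
That is, SWAP-LEASE strictly stochastically improves on SRPT-$n$ and is strongly tail optimal.

*Proof.* By (2),
$$\mathbb P[T>t]=\delta\,\mathbb P[T^0>t]+(1-\delta)\,\mathbb P[T^M>t].$$
The second claim therefore follows from Theorem 2(c), for any $\delta$ and $M$.

For the first claim, put $D_M(t):=\mathbb P[T^M>t]-\mathbb P[T^{\rm SRPT}>t]$ and $D:=\delta D_0+(1-\delta)D_M$. We choose constants in the following order.

1. By Theorem 2(c) and Fact 1, there are $a>0$ and $t_1>s_0+1$ with $D_0(t)\le-a\bar F(t)$ for all $t\ge t_1$.
2. By (8) and Theorem 1, there is $C_1\ge1$ with $\mathbb P[\sigma(X^*)<t]^{1/2}\le C_1\Delta(t)$ on $(s_0,t_1]$. Set $\delta:=1/(4C_1)$.
3. By Theorem 2(b), there is $t_2\ge t_1$ with $D_M(t)\le\frac12\delta a\bar F(t)$ for all $t\ge t_2$ and all $M$.
4. Choose $M$ with $\omega(M)\le\min\{\delta^2,\ \frac12\delta a\bar F(t_2)\}$.

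*Case 1: $s_0<t\le t_1$.* The minimum of two nonnegative numbers is at most their geometric mean. So Theorem 2(a) gives
$$D_0(t)\le-\Delta(t)+C_1\Delta(t),\qquad D_M(t)\le-\Delta(t)+\delta C_1\Delta(t).$$
Hence $D(t)\le-\Delta(t)+2\delta C_1\Delta(t)=-\Delta(t)/2<0$.

*Case 2: $t\ge t_1$.* For $t\le t_2$, Theorems 1 and 2(a) give $D_M(t)\le\omega(M)\le\frac12\delta a\bar F(t)$. For $t\ge t_2$, the same bound holds by the choice of $t_2$. Hence $D(t)\le-\frac12\delta a\bar F(t)<0$. ∎

**Corollary 1.** Under the assumptions of Theorem 3, SWAP-LEASE has $\mathbf E[T]<\mathbf E[T^{\rm SRPT}]<\infty$. Moreover, for every $t_0>s_0$ there is $c>0$ such that
$$\mathbb P[T>t]\le(1-c)\,\mathbb P[T^{\rm SRPT}>t]\qquad\text{for all }t\ge t_0 .$$

*Proof.* By Fact 1, the tail of $T^{\rm SRPT}$ is integrable. Integrating $D<0$ gives the first claim. The bounds in the proof above keep $D$ away from zero on compact subsets of $(s_0,\infty)$. As $t\to\infty$, the ratio of the two tails has limit superior at most $(q/v)^\alpha<1$. Together these give the second claim. ∎

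In particular, for any such size distribution where SRPT-$n$ is mean-optimal in heavy traffic [4], so is SWAP-LEASE tuned to each load. It is also strongly tail optimal at each of those loads.

## 7 Discussion

### 7.1 Policy design

Each part of SWAP-LEASE handles one range of thresholds. SWAP supplies the gain below $t_1$. That gain vanishes as $t\downarrow s_0$, so the protection level $\sigma$ is needed to make the cost of leases vanish faster. The occasional LEASE($0$) cycles supply a gain of order $\bar F(t)$ above $t_1$. This pays for the switch at size $M$ in the other cycles, which in turn gives almost every huge job the optimal rate.

Leases are granted only to a job that is alone. For this reason, a backlog of small jobs meets at most one lease, however many huge jobs are present. One argument therefore covers both sides of $\rho=\frac{n-1}{n}$.

### 7.2 The role of the second server

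SWAP uses $n\ge2$ twice. In Lemma 2(b), the donor recovers its lost service on an idle server, so the receiver keeps its lead. This is the packing effect identified in [1, 3]. In Lemma 2(c), one arrival cannot block the donor for long. A long delay requires two arrivals in a window of length $4\varepsilon$, which has probability of order $\varepsilon^2$.

## 8 Conclusion

For regularly varying job sizes that satisfy Assumption 1, the optimal asymptotic tail in the M/G/$n$ requires no sacrifice relative to SRPT-$n$. For every $n\ge2$ and every stable load, one policy attains that tail and is strictly better at every threshold above the minimum size. The stochastic improvement alone needs only Assumption 1.

These are existence results. Our constants are not tuned, and the gain we prove at moderate thresholds is very small. It remains open how large a simultaneous gain can be, and whether the density assumption can be removed. We have also compared the mean only with that of SRPT-$n$. Whether a policy can be exactly mean-optimal and strongly tail optimal at a fixed load is not settled here.
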